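\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\pd}{\partial}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\textbf{Recovering generic boundaries via scalarization:\\ sharp dimension thresholds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ma, Xia, and Zhang showed that scalarization with spherical cones recovers the entire boundary of a closed set satisfying an exterior cone condition. We ask whether this condition holds for the set of values of a generic smooth objective with $n$ control variables and $m\le n$ criteria. For controls in a closed manifold, the answer changes at $m=n-n^{2/3}+O(n^{1/3})$. If $m\le n-n^{2/3}$, the set of values generically has Lipschitz boundary. If $m\ge n-n^{2/3}+8n^{1/3}$, every objective in some nonempty open set has a boundary point that no cone detects, however small or narrow. For controls in a simple polytope, such as a cube or a simplex, the condition is generic if and only if $n\ge2m-3$. The sharpness of the first threshold rests on a construction of surjective quadratic maps from $\R^{t^2-O(t)}$ onto $\R^t$ that vanish only at the origin.
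\end{abstract}

\section{Introduction}\label{sec:1}

A multi-criteria problem assigns to each control $x$ in an admissibility set $\A$ a vector $f(x)\in\R^m$. Its attainable tradeoffs are described by the boundary of the set of values $D=f(\A)$. When $D$ is nonconvex, weighted sums of the criteria can miss parts of this boundary, and one replaces half-spaces with narrower cones, as in [Pascoletti--Serafini, 1984] \cite{PS84}.

In [Ma--Xia--Zhang, 2025] \cite{MXZ25}, the cone is truncated and its axis is allowed to vary. The resulting scalarized problems recover all of $\pd D$, provided that $D$ satisfies an exterior cone condition. The authors regard this condition as mild and its violation as rare. It is, however, a condition on the unknown set $D$, whereas the data of the problem are $\A$ and $f$. This suggests the question studied here: \emph{can the exterior cone condition always be secured by an arbitrarily small perturbation of a smooth objective?} We consider $n=\dim\A\ge m$, the case in which $D$ can have interior points.

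The answer depends on the dimensions and on the constraints. If $\A$ is a closed manifold and $m\le n-n^{2/3}$, then $D$ has Lipschitz boundary for an open and dense set of objectives (Theorem \ref{thm:regular}). Both the exponent $2/3$ and the coefficient $1$ are sharp. For $n-n^{2/3}+8n^{1/3}\le m\le n$, there is an open set of objectives for which some boundary point has no exterior cone at all (Theorem \ref{thm:blind}). Such a point is missed by every scalarized problem, whatever the radius and aperture of the cone. If $\A$ is a simple polytope, the transition comes much earlier and we locate it exactly: the condition is generic if and only if $n\ge2m-3$ (Theorem \ref{thm:polytope}).

The study of generic multi-criteria problems goes back to [Smale, 1973] \cite{S73}, [Wan, 1975] \cite{W75}, and [de Melo, 1976] \cite{dM76}; see [Lovison--Pecci, 2014] \cite{LP14} for a later account. This theory yields stratifications of Pareto sets, but a stratified set may well have cusps. Finer results commonly assume $n\ge2m-3$, which makes the corank of $df$ generically at most one; see, e.g., [Hamada et al., 2020] \cite{HHIKT20}. Normal forms are available in low codimension, as in the classification of constraint families with at most four parameters in [Hamada--Hayano--Teramoto, 2024] \cite{HHT24}. Near our first threshold, however, coranks of order $n^{1/3}$ occur persistently, and $(n,m)$ lies far outside the nice dimensions of [Mather, 1971] \cite{M71}.

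The closest methods come from the theory of abnormal extremal problems. Multipliers whose Hessians have bounded index are central to [Agrachev, 1990] \cite{A90} and [Agrachev--Sachkov, 2004] \cite[Ch.~20]{AS04}. The pointedness condition that we impose on them in Section \ref{sec:3} is a variant of the 2-normality of [Arutyunov, 1996, 2012] \cite{A96,A12}. The genericity results for 2-normality that we know of again require $n\ge2m-3$. Our contribution on this side is a codimension count that needs only $n-m\ge n^{2/3}$. The passage from pointed normal cones to Lipschitz boundaries is due to [Rockafellar, 1979] \cite{R79}.

For the converse, we need quadratic maps $\R^s\to\R^t$ that are onto, remain so under perturbation, and have no nontrivial zero. Surjective quadratic maps and their zeros are studied in, e.g., [Karamzin, 2015] \cite{K15} and [Arutyunov--Zhukovskiy, 2016] \cite{AZ16}. The familiar surjective maps without nontrivial zeros, namely complex squares, Hopf maps, and their products, have $s<2t$. We construct examples with $s=t^2-O(t)$. To our knowledge, neither this construction nor the two thresholds have appeared before.

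Section \ref{sec:2} fixes the notation and collects three basic lemmas. Sections \ref{sec:3} and \ref{sec:4} treat the two sides of the threshold for closed manifolds. Section \ref{sec:5} deals with polytopes, and Section \ref{sec:6} states what remains open.

\section{Preliminaries}\label{sec:2}

Throughout, $1\le m\le n$ and $\ell:=n-m$. The admissibility set $\A$ is either a closed smooth $n$-manifold (compact, without boundary) or a simple $n$-dimensional convex polytope in $\R^n$. \textsl{Simple} means that near each point of a face of codimension $k$, the polytope is affinely equivalent to $\R^k_+\times\R^{n-k}$. Faces are relatively open and include the interior; a closed manifold is its own only face. We write $T_x\A$ for the tangent cone at $x$. For $f\in C^\infty(\A,\R^m)$ we set $D=f(\A)$. A property is \textsl{generic} if it holds on a residual, hence dense, subset of $C^\infty(\A,\R^m)$.

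For a unit vector $\nu\in\R^m$, $\eta\in(0,1]$, and $r>0$, we use the cones of \cite{MXZ25}:
\[
K_\nu(\eta)=\{v:\ (1-\eta)\|v\|\le\langle v,\nu\rangle\},\quad
K^r_\nu(\eta)=\overline B(r)\cap K_\nu(\eta),\quad
\breve K^r_\nu(\eta)=\overline B(r)\cap\Int K_\nu(\eta).
\]

\begin{definition}\label{def:cone}
The set $D$ satisfies the \textsl{exterior cone condition} if there are $r$ and $\eta$ such that each $y\in\pd D$ admits a unit vector $\nu$ with
\begin{equation}\label{eq:cone}
(y+\breve K^r_\nu(\eta))\cap D=\emptyset.
\end{equation}
A point $y\in\pd D$ is \textsl{blind} if (\ref{eq:cone}) fails for all $r$, $\eta$, and $\nu$.
\end{definition}

We say that $D$ is \textsl{Lipschitz near} $y\in\pd D$ if, after a rotation, it coincides near $y$ with the region below the graph of a Lipschitz function. A compact set that is Lipschitz near each boundary point satisfies the exterior cone condition. In the other direction, call $v$ \textsl{tangent} to $D$ at $y$ if $\dist(y+\tau v,D)=o(\tau)$ as $\tau\downarrow0$. A boundary point at which the tangent vectors are dense in $\R^m$ is blind.

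Given $r$ and $\eta$, put $\epsilon=r/3$. For $a\in\R^m$, a unit vector $b$, and an integer $k\ge1$, the scalarized problem of \cite{MXZ25} is
\[
V^{(k)}_{a,b}=\sup_{y\in D}\phi^{(k)}_{a,b}(y),\qquad
\phi^{(k)}_{a,b}(y)=\sup\{\tau\in[0,k\epsilon]:\ y-a-\tau b\in K^\epsilon_b(\eta)\},
\]
where we take $\sup\emptyset=-\infty$. The scalarization-implied boundary $\pd_{\rm s}D$ consists of those $y\in D$ for which $\phi^{(k)}_{a,b}(y)=V^{(k)}_{a,b}=V^{(k+1)}_{a,b}>-\infty$ for some $a,b,k$. By \cite[Thm.~3.3]{MXZ25}, $\pd_{\rm s}D=\pd D$ if the exterior cone condition holds with the constants $r,\eta$. The following lemma explains the name given to blind points.

\begin{lemma}\label{lem:blind}
A blind point does not belong to $\pd_{\rm s}D$ for any choice of $r$ and $\eta$.
\end{lemma}

\begin{proof}
Let $y\in\pd_{\rm s}D$, with common value $\tau^*$. Then $y$ lies in the convex body $G=a+\tau^*b+K^\epsilon_b(\eta)$. A point $y'\in D\cap\Int G$ would have $\phi^{(k+1)}_{a,b}(y')>\tau^*$, so $\Int G$ misses $D$. Joining $y$ to a small ball in $\Int G$ produces a cone as in (\ref{eq:cone}).
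\end{proof}

A vector $\lambda$ is a \textsl{proximal normal} to $D$ at $y$ if $\langle\lambda,y'-y\rangle\le C\|y'-y\|^2$ for some $C$ and all $y'\in D$. For $x\in\A$, let $N_x$ be the cone of all limits of proximal normals to $D$ at $f(x_i)$, where $x_i\to x$. If $\Phi$ is the face containing $x$, let
\[
C_x:=\big(df_x(T_x\Phi)\big)^\perp\subset\R^m.
\]
The first-order condition for a maximum, followed by passage to the limit, gives
\begin{equation}\label{eq:first}
\langle\lambda,df_xv\rangle\le0\quad\text{for all }\lambda\in N_x,\ v\in T_x\A.
\end{equation}
For polytopes we use here that $T_{x_i}\A\supset T_x\A$ when $x_i$ is near $x$. In particular, $N_x\subset C_x$. Call a set of vectors \textsl{pointed} if no nonempty finite family of its nonzero elements has zero sum. The next lemma is the criterion of \cite{R79}; we include the short argument.

\begin{lemma}\label{lem:lip}
If $y\in\pd D$ and $\bigcup_{x\in f^{-1}(y)}N_x$ is pointed, then $D$ is Lipschitz near $y$.
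\end{lemma}

\begin{proof}
Since $\A$ is compact, the union is the closed cone of all limits of proximal normals at points tending to $y$. The convex hull of its unit vectors is compact and misses $0$. Hence there are a unit vector $\nu$ and $c\in(0,1)$ such that $\langle\lambda,\nu\rangle\ge c\|\lambda\|$ for all proximal normals at points near $y$.

Take $y'\in D$ near $y$ and $\|v-\nu\|\le c$, and set $h(\tau)=\dist(y'-\tau v,D)$. Where $h(\tau)>0$, the vector $\lambda$ from a nearest point of $D$ to $y'-\tau v$ is a proximal normal. The upper right derivative of $h$ is then at most $-\langle\lambda,v\rangle/\|\lambda\|\le0$. Thus $h=0$ on an interval $[0,\tau_0]$ independent of $y'$ and $v$. So the closed set $D$ is locally invariant under translations by a circular cone with axis $-\nu$, which is the assertion.
\end{proof}

We use the multijet transversality theorem \cite[Thm.~II.4.13]{GG73}, applied face by face. Generically, the jets of $f$ at distinct points $x_i\in\Phi_i$ depend on $(x_i)$ transversally to any given submanifold of the multijet space. In particular, \emph{a semialgebraic condition on these jets whose codimension exceeds $\sum_i\dim\Phi_i$ is generically met nowhere.}

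\begin{lemma}\label{lem:indep}
For generic $f$, the spaces $C_x$ at distinct points of any fiber $f^{-1}(y)$ are linearly independent. Consequently, $f^{-1}(y)$ is finite for $y\in\pd D$.
\end{lemma}

\begin{proof}
Generically, for all $j$ and all faces $\Phi_1,\dots,\Phi_j$, the map $(x_i)\mapsto(f(x_i))$ on distinct points $x_i\in\Phi_i$ is transversal to the diagonal $\{(y,\dots,y)\}$. A tuple $(\lambda_i)$ with $\lambda_i\in C_{x_i}$ and $\sum\lambda_i=0$ is orthogonal both to this diagonal and to the image of the differential, so it vanishes. If $y\in\pd D$, then $C_x\ne\{0\}$ for every $x\in f^{-1}(y)$, because submersions are open. Such a fiber therefore has at most $m$ points.
\end{proof}

\section{Generic regularity by way of second-order conditions}\label{sec:3}

In this section and the next, $\A$ is a closed manifold. We first explain where the exponent $2/3$ comes from. At a point of corank $t$, each normal gives a Hessian with at most $t-1$ positive eigenvalues on $\ker df_x$. If the boundary is not Lipschitz, then at most $t+1$ of these Hessians add up to zero. Unless they are degenerate, this requires $\ell\lesssim t^2$. On the other hand, corank $t$ occurs generically only if $t\ell\le n$. Together, the two bounds give $\ell\lesssim n^{2/3}$. The proof below shows that degenerate Hessians do not alter this conclusion.

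\begin{theorem}\label{thm:regular}
Let $\A$ be a closed $n$-manifold and $m\le n-n^{2/3}$. For all $f$ in a $C^2$-open and $C^\infty$-dense set of smooth objectives, $D$ is Lipschitz near each of its boundary points. In particular, $\pd_{\rm s}D=\pd D$ for all sufficiently small $r$ and $\eta$, depending on $f$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} For $\lambda\in C_x$, the function $\langle\lambda,f\rangle$ is critical at $x$. Let $q_\lambda$ be its Hessian restricted to $\ker df_x$, and define
\[
\Lambda_x:=\{\lambda\in C_x:\ q_\lambda\le0\text{ on some $(\ell+1)$-dimensional subspace of }\ker df_x\}\cup\{0\}.
\]
By compactness of the Grassmannian, the relation $\lambda\in\Lambda_x$ is closed in $(f,x,\lambda)$, with the $C^2$ topology on $f$. If $\lambda\ne0$ is a proximal normal at $f(x)$, then $x$ maximizes $\langle\lambda,f\rangle-C\|f-f(x)\|^2$. Hence $\lambda\in C_x$ and $q_\lambda\le0$ on all of $\ker df_x$, whose dimension is at least $\ell+1$. It follows that $N_x\subset\Lambda_x$.

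Let $\mathcal G$ be the set of $f$ such that $\bigcup_{x\in f^{-1}(y)}\Lambda_x$ is pointed for every $y$. By Lemma \ref{lem:lip}, each $f\in\mathcal G$ has the required property. By Carath\'eodory's theorem, $f\notin\mathcal G$ exactly when $0$ is a convex combination of $m+1$ unit vectors from one such union. This is a closed condition, so $\mathcal G$ is $C^2$-open. By Lemma \ref{lem:indep}, density will follow once we show that, generically, each single cone $\Lambda_x$ is pointed.

\textbf{Step 2.} Suppose that $\Lambda_x$ is not pointed. Choose nonzero $\lambda_0,\dots,\lambda_j\in\Lambda_x$ with zero sum and with $j$ minimal. Then $\lambda_1,\dots,\lambda_j$ are linearly independent, so $1\le j\le t:=\dim C_x$. Since $\dim\ker df_x=\ell+t$, each form $q_{\lambda_i}$ is nonpositive on a subspace $W_i$ of codimension $t-1$ in $\ker df_x$.

Fix $i$, and let $d_i$ be the nullity of $q_{\lambda_i}$. This form is negative definite on a subspace of codimension at most $t-1+d_i$. That subspace meets $\bigcap_{i'\ne i}W_{i'}$ only at $0$, because the forms have zero sum. Thus $\ell+t\le(j+1)(t-1)+d_i$, that is,
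\begin{equation}\label{eq:nullity}
d_i\ge k:=\ell+1-j(t-1)\quad\text{for every }i.
\end{equation}

\textbf{Step 3.} Let $\mathcal B_{t,j}$ be the semialgebraic set of 2-jets of corank $t$ that admit $j$ independent unit vectors in $C_x$ whose forms have nullity at least $k$. It remains to show that $\operatorname{codim}\mathcal B_{t,j}>n$ for $1\le j\le t$. The hypothesis reads $n\le\ell^{3/2}$. Corank $t$ has codimension $t(\ell+t)$, which already exceeds $n$ if $t\ge\sqrt\ell$.

Suppose therefore that $v:=\sqrt\ell-t>0$. Since $j\le t$,
\[
k\ge\ell+1-t(t-1)=v^2+2vt+t+1.
\]
In particular, $k>t-1$, and we obtain
\begin{equation}\label{eq:ineq}
\ell<k+j(t-1)\le2jk,\qquad k+1\ge v^2+2v+3>4v.
\end{equation}
For a fixed differential and fixed independent $\lambda_1,\dots,\lambda_j$, the forms $q_{\lambda_i}$ can be prescribed independently. Nullity at least $k$ imposes $k(k+1)/2$ conditions on each, while the $j$ unit vectors carry $j(t-1)\le t^2$ parameters. By (\ref{eq:ineq}),
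\[
\operatorname{codim}\mathcal B_{t,j}\ge t(\ell+t)+\frac{jk(k+1)}2-j(t-1)>t\ell+v\ell=\ell^{3/2}\ge n.\qedhere
\]
\end{proof}

\section{Persistent blind points}\label{sec:4}

We now show that the bound in Theorem \ref{thm:regular} is asymptotically exact. We first reduce the problem to one about homogeneous quadratic maps, and then construct such maps in the required dimensions.

\subsection{Reduction to quadratic maps}

\begin{definition}\label{def:model}
A quadratic map is \textsl{stably onto} if it and all nearby quadratic maps are onto. An \textsl{$(s,t)$-model} is a quadratic map $\widetilde Q:\R^s\times\R\to\R^t$ that vanishes only at the origin and whose restriction $Q=\widetilde Q(\cdot,0)$ is stably onto.
\end{definition}

The surjectivity of $Q$ will make every direction tangent to $D$ at a certain point. The absence of zeros of $\widetilde Q$ will keep that point on the boundary.

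\begin{lemma}\label{lem:reduction}
Suppose that an $(s,t)$-model exists with $s-t=\ell$ and $s(t+1)\le n$. Then $D$ has a blind point for every $f$ in some nonempty $C^2$-open set of smooth objectives.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Write $\widetilde Q(\xi,\tau)=Q(\xi)+\tau L_0\xi+\tau^2c_0$, and choose $c>0$ with $\|\widetilde Q(\xi,\tau)\|\ge c(\|\xi\|^2+\tau^2)$. Take a chart $(\xi,p)\in\R^s\times\R^{n-s}$ centered at a point $x_0\in\A$. Write $p=(L,p')$, where $L$ is a $t\times s$ matrix. The map
\[
G(\xi,p,\tau)=\big(\widetilde Q(\xi,\tau)+L\xi,\ p\big)\in\R^m
\]
vanishes only at the origin. Let $\chi$ be a smooth cutoff supported in the chart and equal to $1$ near $x_0$, and set $f_0=G(\chi\xi,\chi p,1-\chi)$ on $\A$. Then $f_0^{-1}(0)=\{x_0\}$, and $f_0=(Q(\xi)+L\xi,p)$ near $x_0$.

Let $f$ be sufficiently $C^2$-close to $f_0$. Using its last $n-s$ components as new coordinates $p$, we have $f=(g(\xi,p),p)$ on a fixed product of balls $U$, with $g$ as $C^2$-close to $Q(\xi)+L\xi$ as we wish. Moreover, all preimages under $f$ of a fixed ball around $0$ lie in $U$.

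The map $L\mapsto\pd_\xi g(0,L,0)$ is $C^1$-close to the identity. Hence there is a continuous curve $p_\delta$ near $0$, defined for small $\delta\ge0$, with $\pd_\xi g(0,p_\delta)=\delta L_0$. We claim that $y^*=f(0,p_0)$ is blind.

\textbf{Step 2.} Put $y_\delta=(g(0,p_\delta)-\delta^2c_0,p_\delta)$. By Taylor's formula, for $(\xi,p_\delta)\in U$,
\[
\big\|g(\xi,p_\delta)-g(0,p_\delta)+\delta^2c_0-\widetilde Q(\xi,\delta)\big\|\le\tfrac c2\|\xi\|^2.
\]
Therefore $y_\delta\notin D$ for small $\delta>0$. Since $y_\delta\to y^*$, we have $y^*\in\pd D$.

\textbf{Step 3.} The function $g(\cdot,p_0)$ has no linear term at $0$. Its quadratic term $Q^*$ is close to $Q$, hence onto. Given $(v,\dot p)\in\R^m$, choose $\xi$ with $Q^*(\xi)=v-\pd_pg(0,p_0)\dot p$. Then
\[
f(\sqrt\tau\,\xi,\ p_0+\tau\dot p)=y^*+\tau(v,\dot p)+o(\tau).
\]
Every vector is thus tangent to $D$ at $y^*$.
\end{proof}

\begin{remark}\label{rem:hopf}
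The Hopf map $(a,z)\mapsto(|a|^2-|z|^2,2az)$ from $\mathbb C^2$ to $\R\times\mathbb C$ is a $(3,3)$-model, with $\tau=\operatorname{Im}a$. Indeed, its norm is $|a|^2+|z|^2$. For real $a$ it induces a map $\R\mathrm P^2\to S^2$ that takes the value $(1,0)$ exactly once, at a regular point. This map has degree one modulo $2$, and so do the maps induced by nearby quadratic maps, which are therefore onto. \qed
\end{remark}

\subsection{Surjective quadratic maps without zeros}

Let $N=t+1\ge4$, and identify $\R^t$ with $H=\{y\in\R^N:\sum_\alpha y_\alpha=0\}$. The idea is to start from a map that vanishes on just $N$ lines. Near the $\alpha$th line it will be a fold whose values fill the half-space $\{y_\alpha>0\}$, and these half-spaces cover $H\setminus\{0\}$. Pushing each fold slightly into its own half-space then removes the zeros without destroying surjectivity.

We use variables $(z,w)\in\R^N\times\R^\ell$ and write $e_\alpha$ for the coordinate vectors of $\R^N$. Let $\mathcal L$ be the linear space of quadratic maps $Q=(q_1,\dots,q_N):\R^N\times\R^\ell\to H$ such that, for every $\alpha$,
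\[
Q(e_\alpha)=0\quad\text{and}\quad q_\alpha\text{ does not depend on }z_\alpha.
\]
For $Q\in\mathcal L$, put $E_\alpha(Q)=\{v=(z,w):\ z_\alpha=0,\ dQ(e_\alpha)v=0\}$.

\begin{lemma}\label{lem:push}
Let $\ell\ge1$, and suppose that some $Q^0\in\mathcal L$ has the following properties:
\begin{enumerate}
\item[(i)] $Q^0$ vanishes only on the lines $\R e_\alpha$;
\item[(ii)] $q^0_\alpha$ is positive definite on $E_\alpha(Q^0)$ for every $\alpha$.
\end{enumerate}
Then a $(t+\ell,t)$-model exists.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Let $\Delta$ be the quadratic map into $H$ with components $Nz_\alpha^2-\|z\|^2$. We claim that $Q+\delta\Delta$ has no nontrivial zero whenever $Q\in\mathcal L$ is close to $Q^0$ and $\delta>0$ is small. Otherwise, there are counterexamples with $Q^i\to Q^0$ and $\delta_i\downarrow0$. By (i), after rescaling and passing to a subsequence, the zeros have the form $e_\alpha+v_i$, where $v_i\to0$ and $v_i$ has zero $z_\alpha$-coordinate. The $\alpha$th equation reads
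\[
q^i_\alpha(v_i)=-\delta_i\,(N-1+o(1)).
\]
Hence, for large $i$, we have $q^i_\alpha(v_i)<0$, $v_i\ne0$, and $\delta_i=O(\|v_i\|^2)$. The full system then gives $dQ^i(e_\alpha)v_i=O(\|v_i\|^2)$. Any limit of $v_i/\|v_i\|$ is a unit vector in $E_\alpha(Q^0)$ at which $q^0_\alpha\le0$, contradicting (ii).

\textbf{Step 2.} For $Q\in\mathcal L$, the differential $dQ(e_\alpha)$ maps $Z_\alpha=\{(z,0):z_\alpha=0\}$ into $H_\alpha=\{y\in H:y_\alpha=0\}$. Surjectivity of this map is a nonempty Zariski-open condition on $Q$. To see that it is nonempty, order the indices other than $\alpha$ cyclically, let $\gamma',\gamma''$ be the two successors of $\gamma$, and take $Q=z_\alpha\sum_{\gamma\ne\alpha}z_\gamma(e_{\gamma'}-e_{\gamma''})$. Property (ii) is open, by compactness of the unit sphere. We can thus fix $Q\in\mathcal L$ to which Step 1 applies, which satisfies (ii), and for which $dQ(e_\alpha)Z_\alpha=H_\alpha$ for all $\alpha$.

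Let $y\in H\setminus\{0\}$, and choose $\alpha$ with $y_\alpha>0$. Since $\dim Z_\alpha>\dim H_\alpha$, there is a nonzero $v\in Z_\alpha\cap E_\alpha(Q)$, and $q_\alpha(v)>0$. For $(\theta,\zeta)\in\R\times Z_\alpha$ and $\tau\ne0$,
\[
Q(\tau^{-1}e_\alpha+\theta v+\tau\zeta)=dQ(e_\alpha)\zeta+Q(\theta v+\tau\zeta).
\]
At $\tau=0$, the right side takes the value $y$ at a point with $\theta^2=y_\alpha/q_\alpha(v)$, where it is a submersion in $(\theta,\zeta)$. The same is therefore true at a nearby point for small $\tau\ne0$. Hence $Q|_{w=0}$ takes every nonzero value at a regular point. By the implicit function theorem and compactness of the unit sphere of $H$, it is stably onto.

For small $\delta>0$, the map $\widetilde Q=Q+\delta\Delta$ on $\R^{t+\ell+1}$ thus has no nontrivial zero and is stably onto on $\{w=0\}$. It is then also stably onto on the hyperplane where the last coordinate of $w$ vanishes.
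\end{proof}

It remains to satisfy (i) and (ii) with about $t^2$ variables. Three of the forms will enforce (i). Most of the others will each be negative on a block of about $t$ variables, which the linearized equations force to vanish. Three further forms will make the total sum zero.

\begin{theorem}\label{thm:quadratic}
If $t\ge17$ and $1\le\ell\le(t-5)(t-9)$, then a $(t+\ell,t)$-model exists.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Partition $\{1,\dots,N\}$ into sets $I,S,J$ with $|S|=|J|=3$ and $|I|=P:=t-5$. Since $|I\cup S|\ge15$, we can choose disjoint five-element sets $F_\beta\subset I\cup S$ for $\beta\in J$. Call the unordered pair $\{\beta,\alpha\}$ an \textsl{edge} if $\beta\in J$ and $\alpha\notin F_\beta\cup\{\beta\}$. Each $\beta\in J$ lies on exactly $N-6=P$ edges.

Color the edges with elements of $I$ so that the edges at each $\beta\in J$ use every color once, and no edge contains its own color. To do so, first give distinct colors to the three edges inside $J$. Then, for each $\beta$, match the remaining edges at $\beta$ with its unused colors. If one of these edges contains its own color, swap that color with the color of another of them; afterwards neither edge is in conflict.

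Each $\alpha\in I$ lies on at most three edges. Hence there are at least $P(P-4)\ge\ell$ pairs $(\alpha,\gamma)\in I\times I$ such that $\gamma\ne\alpha$ and no edge at $\alpha$ has color $\gamma$. Choose a set $\Gamma$ of exactly $\ell$ such pairs, and index the coordinates of $w$ by $\Gamma$. Write $w_\alpha=(w_{\alpha\gamma})_\gamma$, so that $\|w\|^2=\sum_{\alpha\in I}\|w_\alpha\|^2$.

\textbf{Step 2.} For $\mu\in\R$ and $\gamma\in I$, define
\begin{align*}
\sigma_\mu&=\sum_{\alpha=1}^N(\mu-\alpha)^2z_\alpha^2-\Big(\sum_{\alpha=1}^N(\mu-\alpha)z_\alpha\Big)^2+(1+\mu^2)\|w\|^2,\\
b_\gamma&=\sum_{\{\alpha,\beta\}\text{ of color }\gamma}z_\alpha z_\beta+\sum_{\alpha:\,(\alpha,\gamma)\in\Gamma}z_\alpha w_{\alpha\gamma}.
\end{align*}
Let $M=3+\sum_{\gamma\in I\cup S}(1+\gamma^2)$. Fix $\varepsilon>0$ so small that $\varepsilon|b_\gamma(v)|\le\|v\|^2/2$ for all $v$ and $\gamma$. Set
\[
q_\gamma=\sigma_\gamma\quad(\gamma\in S),\qquad
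q_\gamma=\sigma_\gamma+\varepsilon b_\gamma-M\|w_\gamma\|^2\quad(\gamma\in I).
\]
Then $\sum_{\gamma\in I\cup S}q_\gamma=-3\|w\|^2-R$, where $R$ is a combination of monomials $z_\alpha z_{\alpha'}$ with $\alpha\ne\alpha'$ and monomials $z_\alpha w_{\alpha\gamma}$. Each of them omits at least one of the three variables $z_\beta$, $\beta\in J$. Distributing the monomials accordingly, write $R=\sum_{\beta\in J}R_\beta$ with $R_\beta$ independent of $z_\beta$. Order $J$ cyclically, with successor $\beta^+$, and set
\[
q_\beta=R_\beta+\|w\|^2+M'(\rho_\beta-\rho_{\beta^+}),\qquad
\rho_\beta=\sum_{\alpha\in F_\beta}z_\alpha^2-\Big(\sum_{\alpha\in F_\beta}z_\alpha\Big)^2\qquad(\beta\in J),
\]
where $M'$ will be taken large. The $N$ forms have zero sum, none contains a monomial $z_\alpha^2$, and $q_\alpha$ is independent of $z_\alpha$. Thus $Q^0=(q_\alpha)$ belongs to $\mathcal L$.

\textbf{Step 3.} We verify (i). At a nontrivial zero of $Q^0$, the polynomial $\mu\mapsto\sigma_\mu(z,w)$ has degree at most two and vanishes on $S$, so it vanishes identically. Its coefficient of $\mu^2$ gives $(\sum z_\alpha)^2=\|z\|^2+\|w\|^2>0$. Taking $\mu=\sum\alpha z_\alpha/\sum z_\alpha$, we find
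\[
\sum_\alpha(\mu-\alpha)^2z_\alpha^2+(1+\mu^2)\|w\|^2=0.
\]
Hence $w=0$ and only one coordinate of $z$ is nonzero.

\textbf{Step 4.} We verify (ii). Let $v=(z,w)\in E_\alpha(Q^0)$. The polynomial
\[
\mu\mapsto d\sigma_\mu(e_\alpha)v=-2(\mu-\alpha)\sum_\gamma(\mu-\gamma)z_\gamma
\]
vanishes on $S$, hence identically. It follows that $\sum z_\gamma=\sum\gamma z_\gamma=0$ and that
\begin{equation}\label{eq:b}
db_\gamma(e_\alpha)v=0\quad\text{for all }\gamma\in I.
\end{equation}
Since $z_\alpha=0$, we also get $\sigma_\alpha(v)=\sum_\gamma(\alpha-\gamma)^2z_\gamma^2+(1+\alpha^2)\|w\|^2\ge\|v\|^2$. This settles the case $\alpha\in S$.

If $\alpha\in I$ and $(\alpha,\gamma)\in\Gamma$, then (\ref{eq:b}) says $w_{\alpha\gamma}=0$, because no edge at $\alpha$ has color $\gamma$. Thus $w_\alpha=0$ and $q_\alpha(v)\ge\|v\|^2/2$.

If $\alpha=\beta\in J$, then (\ref{eq:b}) says that $z$ vanishes at the other end of every edge at $\beta$. So $z$ is supported in $F_\beta$, and its coordinates have zero sum. Hence $\rho_\beta(z)=\|z\|^2$ and $\rho_{\beta^+}(z)=0$. With a constant $C$ independent of $M'$,
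\[
q_\beta(v)\ge\|w\|^2+M'\|z\|^2-C\|z\|(\|z\|+\|w\|),
\]
and the right side is positive for $v\ne0$ once $M'$ is large. Lemma \ref{lem:push} completes the proof.
\end{proof}

\subsection{Sharpness of the threshold}

\begin{theorem}\label{thm:blind}
Let $\A$ be a closed $n$-manifold and $n-n^{2/3}+8n^{1/3}\le m\le n$. Then $D$ has a blind point for every $f$ in some nonempty $C^2$-open set of smooth objectives. For these objectives, $\pd_{\rm s}D\ne\pd D$ for all $r$ and $\eta$.
\end{theorem}

\begin{proof}
Put $T=n^{1/3}$, so that $0\le\ell\le T^2-8T$ and $T\ge8$. If $\ell=0$, use the model of Remark \ref{rem:hopf}, for which $s(t+1)=12\le n$.

If $\ell\ge1$, take $t=\max\{17,\lfloor T\rfloor+4\}$ and $s=t+\ell$. Since $t>T+3$, we have $(t-5)(t-9)>(T-2)(T-6)>\ell$, so Theorem \ref{thm:quadratic} provides an $(s,t)$-model. For $T\ge13$,
\[
s(t+1)\le(T^2-7T+4)(T+5)=T^3-2T^2-31T+20\le n.
\]
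For $8\le T<13$, we have $t=17$ and $s(t+1)\le18(T^2-8T+17)\le T^3$, because the difference of the last two expressions is positive at $T=8$ and increasing. In all cases, Lemmas \ref{lem:reduction} and \ref{lem:blind} give the conclusion.
\end{proof}

\section{Extension to constrained controls}\label{sec:5}

At a face of a polytope, second-order conditions control the Hessian only along that face. The count of Section \ref{sec:3} then breaks down, and the threshold is different.

\begin{theorem}\label{thm:polytope}
Let $\A$ be a simple $n$-dimensional polytope and $m\le n$.
\begin{enumerate}
\item[(i)] If $n\ge2m-3$, then $D$ satisfies the exterior cone condition for generic $f$.
\item[(ii)] If $n\le2m-4$, then $D$ has a blind point for every $f$ in some nonempty $C^3$-open set of smooth objectives.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
By compactness, it suffices to find constants $r,\eta$ that work near a given $y\in\pd D$. By Lemmas \ref{lem:lip} and \ref{lem:indep}, we may assume that $N_x$ is not pointed for some $x\in f^{-1}(y)$. Since $T_x\A$ has interior points, (\ref{eq:first}) shows that elements of $N_x$ with zero sum are orthogonal to the whole image of $df_x$. Corank at least two has codimension $2(\ell+2)>n$ and is generically absent. After a rotation, we therefore have
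\[
\operatorname{im}df_x=e_m^\perp,\qquad\pm e_m\in N_x.
\]
Write $\bar f=(f_1,\dots,f_{m-1})$; this map is a submersion at $x$.

\textbf{Step 1.} We claim that $\ker d\bar f_x$ does not meet $\Int T_x\A$. Otherwise, complete $\bar f$ to local coordinates $(\bar f,\zeta_1,\zeta')$ on $\R^n$ with $\pd/\pd\zeta_1\in\Int T_x\A$ at $x$. Near $x$, the set $\A$ is then either the whole space or $\{\zeta_1\ge\varphi(\bar f,\zeta')\}$ for a continuous $\varphi$. So $x$ has a neighborhood in $\A$ homeomorphic to $B\times Z$, where $B$ is a ball, $Z$ is a cube of dimension $\ell+1$, and $\bar f$ is the projection onto $B$.

As $f^{-1}(y)$ is finite, $f_m$ takes some value other than $y_m$ on $\{\bar f(x)\}\times Z$, say a larger one. By continuity and the connectedness of $Z$, every $x'$ near $x$ satisfies $f(x')+\tau e_m\in D$ for small $\tau>0$. All proximal normals at $f(x')$ then have nonpositive last coordinate, contradicting $e_m\in N_x$. A smaller value contradicts $-e_m\in N_x$ in the same way.

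By separation, some nonzero combination of the components of $d\bar f_x$ is thus nonnegative on $T_x\A$. After another rotation, it is $df_{m-1}$. In particular, $e_{m-1},e_m\in C_x$, and the face $\Phi$ containing $x$ has codimension $k\ge1$. Let $u\in\R^k_+$ be the affine coordinates defining $\A$ near $x$. Then $df_{m-1}=\langle c,du\rangle$ at $x$, with all $c_i\ge0$.

\textbf{Step 2.} Put $d=\dim\Phi$. The set $\mathcal B$ of 2-jets with $\operatorname{rank}df_x=m-1$ and $\dim C_x\ge2$ has codimension
\[
(n-m+1)+\max\{0,d-m+2\}\ge\max\{m-2,d\}.
\]
For generic $f$ we must therefore have $d\ge m-2$, and the jet at $x$ avoids any prescribed nowhere dense semialgebraic subset of $\mathcal B$. Hence we may assume the following.
\begin{enumerate}
\item[(a)] $\dim C_x=2$, and $c_i>0$ for all $i$.
\item[(b)] Let $2q_1,2q_2$ be the Hessians of $f_{m-1}|_\Phi$ and $f_m|_\Phi$, restricted to $\ker df_x\cap T_x\Phi$. Then $q_2$ is nondegenerate, and $dq_1,dq_2$ are independent at every nontrivial common zero.
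\item[(c)] $f^{-1}(y)=\{x\}$.
\end{enumerate}
For (c), a second preimage $x'$ in a face of dimension $d'$ would satisfy $f(x')=f(x)$ and $C_{x'}\ne\{0\}$. Together with $\mathcal B$, this has codimension at least $d+m+(d'-m+1)>d+d'$.

Translate so that $y=0$. By (a), there are coordinates $(u,\xi,p)$ centered at $x$, with $p=(f_1,\dots,f_{m-2})$, in which $f=(p,g_1,g_2)$ and
\[
\tau^{-2}(g_1,g_2)(\tau^2u,\tau\xi,0)\longrightarrow\big(\langle c,u\rangle+q_1(\xi),\ q_2(\xi)\big)\quad\text{in }C^1_{\rm loc}\text{ as }\tau\downarrow0.
\]
If $q_2(\xi)=0$ and $q_1(\xi)<0$ for some $\xi$, the limit has a regular zero with all $u_i>0$. This zero persists for small $\tau$, contradicting (c). So $q_1\ge0$ on $\{q_2=0\}$. By (b), the inequality is strict for $\xi\ne0$, since equality would give a constrained minimum. Finsler's lemma \cite{F37} states that $q_1+\theta q_2$ is then positive definite for some $\theta\in\R$. We replace $g_1$ by $g_1+\theta g_2$. This linear change in $\R^m$ affects only the constants in the cone condition.

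\textbf{Step 3.} Choose $\rho>0$ and $U=[0,\rho]^k\times\{\|\xi\|\le\rho\}$ so that, for small $p$, the function $g_1$ is convex in $\xi$ and satisfies $\pd_{u_i}g_1\ge c_0>0$ on $U$. Then $g_1(u,\xi,0)\ge c_0u_1$. For small $(p,h)$, we thus have $g_1>h$ where $u_1=\rho$.

Forgetting $u_1$ therefore maps the level set $\{g_1(\cdot,\cdot,p)=h\}\subset U$ homeomorphically onto $\{u_1=0,\ g_1\le h\}$. The latter set is connected or empty: first decrease $u$ to $0$, then use convexity in $\xi$. Consequently, the values of $g_2$ on the level set form an interval $Y(p,h)$, possibly empty. By (c), $D$ coincides near $0$ with $\{(p,h,v):v\in Y(p,h)\}$.

Let $C_1\ge1$ be a Lipschitz constant of $g_1$ and $g_2$. Suppose that $(p',h',v')=f(u,\xi,p')$ and $h-h'\ge C_1\|p-p'\|$, with all these quantities small. Then $h-2(h-h')\le g_1(u,\xi,p)\le h$. Increasing $u_1$ by at most $2(h-h')/c_0$, we reach the level $h$. Thus $Y(p,h)$ contains a point within $C_2(h-h')$ of $v'$, where $C_2=1+2C_1/c_0$.

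Now let $(p,h,v)\notin D$ be near $0$. The interval $Y(p,h)$ lies entirely below or entirely above $v$. Accordingly, in a fixed neighborhood of $0$, the set $D$ misses the translate by $(p,h,v)$ of one of the two open cones
\[
\{(\dot p,\dot h,\dot v):\ -\dot h>C_1\|\dot p\|,\ \ \pm\dot v>-C_2\dot h\}.
\]
Since the cones are open, the same alternative holds at limits of such points, that is, at all boundary points near $0$.
\end{proof}

\begin{proof}[Proof of (ii)]
\textbf{Step 1.} Put $k=\ell+1$, so that $k+1\le m-2$. Choose a point on a face of codimension $k$. Take affine coordinates $(u,\xi,p)\in\R^k\times\R\times\R^{m-2}$ centered there, such that $\A\subset\{u\ge0\}$, with equality near $0$. Write $|u|=\sum u_i$ and set
\[
f_0=\Big(|u|-\xi^2,\ \ \xi^3+\sum_{i=1}^kp_iu_i+p_{k+1}\xi,\ \ p\Big).
\]
For $p=0$, the values omit the inside of a semicubical cusp. On $\A$, the map $f_0$ vanishes only at $0$. As in Lemma \ref{lem:reduction}, any $f$ that is $C^3$-close to $f_0$ can be written as $(g_1,g_2,p)$ on a fixed box, after a change of the coordinates $p$. The functions $g_1,g_2$ are $C^3$-close to those of $f_0$, and the box contains all preimages of a fixed ball around $0$.

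At $u=0$ and $p_i=0$ for $i>k+1$, consider the $k+3$ equations
\[
\pd_\xi g_1=0,\qquad\pd_\xi(g_2-\theta g_1)=0,\qquad\pd^2_\xi(g_2-\theta g_1)=0,\qquad\pd_u(g_2-\theta g_1)=0
\]
in the unknowns $\xi,\theta,p_1,\dots,p_{k+1}$. For $f_0$, their left sides are $-2\xi$, $3\xi^2+p_{k+1}+2\theta\xi$, $6\xi+2\theta$, and $(p_i-\theta)_{i\le k}$. The origin is a nondegenerate solution, so for $f$ there is a solution $(\xi^*,\theta,p^*)$ close to it. We claim that $y^*=f(0,\xi^*,p^*)$ is blind.

Let $G_1(u,\xi)$ and $G_2(u,\xi)$ be the increments of $g_1$ and $g_2-\theta g_1$ from $(0,\xi^*,p^*)$ to $(u,\xi^*+\xi,p^*)$. By the equations above and Taylor's formula, on a fixed box with $|\xi|\le1$,
\[
\big|G_1-(|u|-\xi^2)\big|\le\varepsilon(|u|+\xi^2),\qquad
|G_2-\xi^3|\le\varepsilon(|\xi|^3+|u||\xi|+|u|^2).
\]
We may assume that $\varepsilon\le1/14$ and $\pd_{u_1}G_1>0$. In particular,
\begin{equation}\label{eq:cusp}
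|G_2-\xi^3|\le\tfrac12|\xi|^3\quad\text{whenever }|u|\le2\xi^2.
\end{equation}

\textbf{Step 2.} If $G_1<0$, then $\xi\ne0$ and $|u|\le2\xi^2$, so $G_2\ne0$ by (\ref{eq:cusp}). Hence $y^*-\delta(1,\theta,0)\notin D$ for small $\delta>0$, and $y^*\in\pd D$.

\textbf{Step 3.} Fix $(a_1,a_2)\in\R^2$ with $a_2\ne0$, and let $\tau>0$ be small. Let $\xi$ have the sign of $a_2$, with $|\xi|$ ranging from $2\sqrt{\tau|a_1|}$ to a small fixed constant. Then $G_1(0,\xi)\le\tau a_1\le G_1(2\xi^2e_1,\xi)$. So the equation $G_1(u_1e_1,\xi)=\tau a_1$ has a unique solution $u_1\in[0,2\xi^2]$, which is continuous in $\xi$. By (\ref{eq:cusp}), $G_2$ takes the value $\tau a_2$ along this curve, at a point $(u_\tau,\xi_\tau)$ that tends to $0$ with $\tau$. With $g=(g_1,g_2)$, we obtain for any $\dot p$
\[
f(u_\tau,\xi^*+\xi_\tau,p^*+\tau\dot p)=y^*+\tau\big((a_1,a_2+\theta a_1)+\pd_pg(0,\xi^*,p^*)\dot p,\ \dot p\big)+o(\tau).
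\]
These tangent vectors are dense in $\R^m$, so $y^*$ is blind.
\end{proof}

\begin{remark}
Part (i) covers every $n\ge m$ when there are at most three criteria. This includes generic objectives in the setting of the numerical example in \cite[\S4.3]{MXZ25}, which has two criteria on a triangle. Persistent blind points first appear with four criteria and four control variables, for instance on $[0,1]^4$. \qed
\end{remark}

\section{Concluding remarks}\label{sec:6}

For smooth objectives, whether the exterior cone condition can be secured by a perturbation depends on the dimensions and on the presence of corners (Theorems \ref{thm:regular}, \ref{thm:blind}, and \ref{thm:polytope}). With $n=10^6$ control variables, the condition is generic on a sphere for up to $990{,}000$ criteria, and it fails persistently for $990{,}800\le m\le n$. On a cube of the same dimension, it is generic for up to $500{,}001$ criteria and for no larger $m\le n$. In the failing cases, letting $r$ and $\eta$ tend to zero does not restore exact recovery, because a blind point is missed for every value of these parameters (Lemma \ref{lem:blind}).

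For closed manifolds, our results leave undecided a window of at most $8n^{1/3}+1$ values of $m$. Closing it would require, among other things, a better understanding of the largest $s$ for which an $(s,t)$-model exists. We have also not considered $n<m$, where $D$ has empty interior, or the infinite-dimensional settings of \cite{MXZ25}.

\begin{thebibliography}{99}
\bibitem{A90} A.~A. Agrachev (1990). Topology of quadratic maps and Hessians of smooth maps. \textsl{J. Soviet Math.} 49, 990--1013.
\bibitem{AS04} A.~A. Agrachev and Yu.~L. Sachkov (2004). \textsl{Control Theory from the Geometric Viewpoint}. Springer.
\bibitem{A96} A.~V. Arutyunov (1996). Second-order conditions in extremal problems with finite-dimensional range. 2-normal maps. \textsl{Izv. Math.} 60, 39--65.
\bibitem{A12} A.~V. Arutyunov (2012). Smooth abnormal problems in extremum theory and analysis. \textsl{Russian Math. Surveys} 67, 403--457.
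\bibitem{AZ16} A.~V. Arutyunov and S.~E. Zhukovskiy (2016). On surjective quadratic mappings. \textsl{Math. Notes} 99, 192--195.
\bibitem{dM76} W. de Melo (1976). On the structure of the Pareto set of generic mappings. \textsl{Bol. Soc. Bras. Mat.} 7, 121--126.
\bibitem{F37} P. Finsler (1937). \"Uber das Vorkommen definiter und semidefiniter Formen in Scharen quadratischer Formen. \textsl{Comment. Math. Helv.} 9, 188--192.
\bibitem{GG73} M. Golubitsky and V. Guillemin (1973). \textsl{Stable Mappings and Their Singularities}. Springer.
\bibitem{HHIKT20} N. Hamada, K. Hayano, S. Ichiki, Y. Kabata, and H. Teramoto (2020). Topology of Pareto sets of strongly convex problems. \textsl{SIAM J. Optim.} 30, 2659--2686.
\bibitem{HHT24} N. Hamada, K. Hayano, and H. Teramoto (2024). Characterization of generic parameter families of constraint mappings in optimization. arXiv:2407.12333.
\bibitem{K15} D.~Yu. Karamzin (2015). The Dines theorem and some other properties of quadratic mappings. \textsl{Comput. Math. Math. Phys.} 55, 1633--1641.
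\bibitem{LP14} A. Lovison and F. Pecci (2014). Hierarchical stratification of Pareto sets. arXiv:1407.1755.
\bibitem{MXZ25} J. Ma, W. Xia, and J. Zhang (2025). Characterizing nonconvex boundaries via scalarization. arXiv:2510.09918.
\bibitem{M71} J.~N. Mather (1971). Stability of $C^\infty$ mappings VI: The nice dimensions. \textsl{Lecture Notes in Math.} 192, 207--253.
\bibitem{PS84} A. Pascoletti and P. Serafini (1984). Scalarizing vector optimization problems. \textsl{J. Optim. Theory Appl.} 42, 499--524.
\bibitem{R79} R.~T. Rockafellar (1979). Clarke's tangent cones and the boundaries of closed sets in $\R^n$. \textsl{Nonlinear Anal.} 3, 145--154.
\bibitem{S73} S. Smale (1973). Global analysis and economics I: Pareto optimum and a generalization of Morse theory. In \textsl{Dynamical Systems}, Academic Press, 531--544.
\bibitem{W75} Y.-H. Wan (1975). On local Pareto optima. \textsl{J. Math. Econom.} 2, 35--42.
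\end{thebibliography}

\end{document}
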